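# The Critical Growth Exponent for Alias-Free Sampling of Harmonizable Stable Processes Observed with an Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—One path of a harmonizable symmetric α-stable process is observed, with an unknown constant error, at deterministic instants $t_n$ having a minimal spacing. The spectral density need not be band-limited: we assume that it lies in some $L^p$, $p>1$, and has a moment of positive order. Suppose that $\sum_n\operatorname{dist}(t_n,\Lambda)^2=\infty$ for every arithmetic progression $\Lambda$. We prove that a strongly consistent estimator exists for every such sequence with $t_n=O(n^\beta)$, $\beta<1+1/\alpha$. For each $\beta>1+1/\alpha$ we construct such a sequence on which two disjoint spectra are almost indistinguishable. With i.i.d. errors of finite variance, consistency holds for $\beta<3/2$, and this exponent is sharp for Gaussian errors. We also obtain necessary and sufficient conditions on the instants in three settings. The endpoint exponents are not decided.

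**Keywords**—Spectral density, stable processes, aliasing, irregular sampling, additive error.

## I. INTRODUCTION

We study the harmonizable symmetric α-stable process $Z(t)=\int e^{itv}d\xi(v)$, $0<\alpha<2$, where $\xi$ has independent isotropic increments. Its spectral density $\phi$ is normalized by

$$\mathbb E\exp\Big(i\operatorname{Re}\sum_j w_jZ(t_j)\Big)=\exp\Big(-\int\Big|\sum_j w_je^{it_jv}\Big|^\alpha\phi(v)\,dv\Big).\tag{1}$$

The density is estimated from a continuous record in [2], and from the peaks of the periodogram in [3]. The paper [1], which is our starting point, treats discrete observations with a constant additive error. It avoids aliasing by assuming a known band and sampling on a sufficiently fine grid.

For second-order processes, alias-free sampling was developed with random instants in [4], [5]. With a minimal spacing, no stationary point process scheme is alias-free for all second-order spectra [6]. Random uniqueness sets for almost periodic functions are studied in [7]. The paper [8] recovers almost periodic sequences observed at all integers in Gaussian noise. It also shows that $\ell^2$-separation of the signals is necessary for recovery, sufficient for countable families, and insufficient in general. None of these works decides which deterministic instants determine a stable spectrum. This is the question we address.

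We observe $X_n=Z(t_n)+\zeta_n$. The errors $\zeta_n$ are i.i.d. and independent of $Z$, with unknown law, mean $a$ and finite variance. The *constant error* of [1] is the case $\zeta_n=a$. By *Gaussian errors* we mean that $\zeta_n-a$ is isotropic Gaussian with nonzero variance. The instants satisfy

$$t_1\ge0,\qquad t_{n+1}-t_n\ge1,\qquad t_n\le C_0n^\beta.\tag{2}$$

The density belongs to the class $\mathcal F$ of nonzero $\phi\ge0$ such that $\int(\phi^{1+\eta}+(1+|v|)^\eta\phi)<\infty$ for some $\eta>0$. The following condition says that no two frequencies are aliases up to a square-summable error:

$$\sum_n\operatorname{dist}(t_n,\,b+\tau\mathbb Z)^2=\infty\quad\text{for all }b\in\mathbb R,\ \tau>0.\tag{N}$$

Under (2), condition (N) guarantees consistent estimation on $\mathcal F$ when $\beta<1+1/\alpha$ for a constant error, and when $\beta<3/2$ for Gaussian errors (Theorem 1). Above these exponents it does not (Theorem 3). No regularity, equidistribution or randomness of the instants is assumed.

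The exponent has a simple explanation. Without noise, $n$ observations locate one sinusoidal component of $Z$ to within about $n^{-1/\alpha}$. Two frequencies at distance $1/t_n$ produce phase differences of order at least $n/t_n$. These quantities balance at $t_n=n^{1+1/\alpha}$. The main work is to obtain this precision for arbitrary instants.

Section II studies the periodogram. Section III separates near aliases. Section IV gives the estimator and the exact criteria. Section V constructs the counterexample.

## II. PERIODOGRAM AT ARBITRARY INSTANTS

We use four known results.

**LePage series** [9]. We may take $Z(t)=\sum_kA_ke^{itV_k}$, where $\Pi=\{(A_k,V_k)\}$ is Poisson with intensity $c_\alpha|z|^{-\alpha-2}dz\,\phi(v)dv$. We say that $\Pi$ has density $\phi$. The moduli $\rho_k=|A_k|$ decrease strictly, and $k\rho_k^\alpha\to b_\alpha\int\phi$ for a known $b_\alpha>0$. The arguments are i.i.d. uniform, the $V_k$ are i.i.d. with density $\phi/\int\phi$, and these two sequences and $\rho=(\rho_k)$ are independent. Also $\mathbb P(\sum\rho_k^2>y)\le Cy^{-\alpha/2}$. For bounded $w$, the Poisson exponential formula gives

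$$\mathbb E\prod_k\cos^2\big(\operatorname{Re}A_kw(V_k)\big)=\exp\Big(-2^{\alpha-1}\int|w|^\alpha\phi\Big).\tag{3}$$

**Mecke's formula** [10]. Suppose that a measurable property of $(\Pi,\zeta,v)$ holds a.s. for almost every $v$. Then a.s. it holds at $(\Pi\setminus\{(A_k,V_k)\},\zeta,V_k)$ for every $k$.

**Montgomery–Vaughan inequality** [11]. For 1-separated instants and an interval $J$,

$$(|J|-2\pi)\sum|w_j|^2\le\int_J\Big|\sum w_je^{it_jv}\Big|^2dv\le(|J|+2\pi)\sum|w_j|^2.\tag{4}$$

**Matrix Chernoff bounds** [12]. Let $G$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, with $\mu_-I\le\mathbb EG\le\mu_+I$. Then $\mathbb P(\lambda_{\min}(G)\le\mu_-/2)\le qe^{-\mu_-/(8b)}$, and $\mathbb P(\lambda_{\max}(G)\ge y)\le q(e\mu_+/y)^{y/b}$ for $y\ge e\mu_+$.

In the proofs of Sections II–IV, $n$ runs over powers of 2, so probabilities $O(n^{-c})$ are summable. Put

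$$e_v=(e^{it_jv})_j,\qquad\langle f,g\rangle=\frac1n\sum_{j\le n}f_j\bar g_j,\qquad D_n(v)=\langle e_v,1\rangle,\qquad d_n(v)=\langle X-a,e_v\rangle.$$

We write $\|\cdot\|$ for this normalized norm and $|\cdot|$ for the Euclidean norm.

**Lemma 1.** Almost surely, for all $K$ and $R$,

$$\limsup_n\sup_{|v|\le R}\sum_{k\le K}|D_n(V_k-v)|\le1.\tag{5}$$

*Proof.* We use the tensor power trick. By absolute continuity we may take $V=(V_1,\dots,V_K)$ uniform on $[-R,R]^K$. Let $E_n$ be the event that the supremum exceeds $1+\delta$. On $E_n$ choose measurably $v(V)$ and unimodular $c_k(V)$ with $\sum c_kD_n(V_k-v)>1+\delta$. Set

$$G_j=\mathbb E\Big[\sum_kc_ke^{it_j(V_k-v)}\,\Big|\,E_n\Big].$$

Take $2J$ independent copies $V^{(i)}$ of $V$ conditioned on $E_n$. Jensen's inequality and expansion give

$$(1+\delta)^{2J}\le\frac1n\sum_{j\le n}|G_j|^{2J}\le\mathbb E\sum_{k_1,\dots,k_{2J}}\Big|D_n\Big(\sum_i\pm V^{(i)}_{k_i}-v^*\Big)\Big|,$$

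where $v^*=\sum_i\pm v(V^{(i)})$ and the sign is $+$ exactly for $i\le J$.

Call a term large if it is at least $K^{-2J}$, and let $r=\lceil\beta\rceil+1$. A space of dimension $r$ contains at most $2^r$ zero-one vectors. So if more than $2^r$ terms are large, $r$ of their linear forms are linearly independent.

For fixed $v^*$ and unconditioned copies, $r$ given independent forms all satisfy $|D_n|\ge K^{-2J}/2$ with probability $O(n^{-r})$. This follows from (4), since the forms have a bounded joint density and bounded range. As $D_n$ is $t_n$-Lipschitz, only $O(n^\beta)$ values of $v^*$ need be considered. Hence

$$(1+\delta)^{2J}\le1+2^r+Cn^{-1}\mathbb P(E_n)^{-2J}.$$

For a large fixed $J$ this gives $\mathbb P(E_n)=O(n^{-1/(2J)})$. Apply the Borel–Cantelli lemma. ∎

**Lemma 2.** Almost surely, $D_n(V_k)\to0$ for every $k$, and for every $R$,

$$\lim_{K\to\infty}\limsup_n\sup_{|v|\le R}\Big|d_n(v)-\sum_{k\le K}A_kD_n(V_k-v)\Big|=0.\tag{6}$$

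*Proof.* Split $\int|D_n(u-v)|^2\phi(u)du$ according as $|u|>n^{1/2}$, $\phi(u)>n^{1/4}$, or neither. By (4) and the definition of $\mathcal F$, it is $O(n^{-c})$ uniformly in $v$, for some $c>0$. This gives the first assertion.

Condition on $\rho$ and put $b=\rho_{K+1}$. For $k>K$, the real parts $Y_k$ of $A_kD_n(V_k-v)$ are independent and symmetric, with $|Y_k|\le b$ and $\mathbb EY_k^2\le Cn^{-c}\rho_k^2$. For $\lambda=c\log n/(2b)$ and large $n$,

$$\mathbb Ee^{\lambda\sum Y_k}\le\exp\Big(C\lambda^2e^{\lambda b}n^{-c}\sum\rho_k^2\Big)\le2.$$

Thus $|\sum Y_k|>C_2b$ has probability at most $4n^{-cC_2/2}$, and likewise for imaginary parts. For a large $C_2$ independent of $K$, we can take a union bound over a grid of mesh $n^{-\beta-2}$. By Markov's inequality, $\|\sum_{k>K}A_ke_{V_k}\|\le n$ eventually, which controls the variation between grid points. The terms $k>K$ therefore contribute at most $2C_2\rho_{K+1}$ to the limsup.

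Finally, $\sup_{|v|\le R}|\langle\zeta-a,e_v\rangle|\to0$. Indeed, truncate $\zeta_j-a$ at $n^{1/4}$. The discarded part has mean modulus $O(n^{-1/4})$, and Hoeffding's inequality on the same grid handles the rest. ∎

## III. SEPARATION OF NEAR ALIASES

Fix $\kappa>\kappa_0>\beta-1$ and assume that

$$\kappa\le1/2,\qquad\text{or}\qquad\text{the error is constant and }\kappa\le1/\alpha.\tag{7}$$

Fix $\varepsilon\in(0,1/20)$ with $\kappa-(10\kappa+4)\varepsilon>\kappa_0$, put $L=\kappa+4$, and fix an integer $R\ge1$.

The next lemma puts all near aliases close to one small subspace. Its first step is the dissociated-set argument familiar from Chang's lemma [13].

**Lemma 3.** There is $\delta>0$ such that, for large $n$, one can find $I\subset\{1,\dots,n\}$ with $|I|\ge0.8n$ and a subspace $U\subset\mathbb C^I$ with these properties:

(i) the diagonal entries of the orthogonal projection on $U$ are at most $n^{\varepsilon-1}$;

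(ii) if $|x|\le2R$ and $|D_n(x)|\ge1-\delta$, then $e_x|_I$ is within $n^{-L}$ of $U$ for $\|\cdot\|$.

*Proof.* Among the $x$ in (ii), choose a maximal family $x_1,\dots,x_q$ whose $2^q$ subset sums are $n^{-L-\beta-1}$-separated. Counting gives $q\le C_1\log n$, with $C_1=C_1(L,\beta)$. By maximality, every $x$ in (ii) is within $n^{-L-\beta-1}$ of some $\sum\sigma_ix_i$ with $\sigma_i\in\{0,\pm1\}$.

Choose unimodular $c_i$ such that $w_i=c_ie_{x_i}-1$ has $\|w_i\|^2\le2\delta$. On a set $I$ of at least $0.9n$ indices,

$$\sum_i|w_i(j)|\le y:=10C_1\sqrt{2\delta}\log n.$$

Up to a unimodular constant, $e_{\sum\sigma_ix_i}$ is a product of factors $1+w_i$ and $1+\bar w_i$. Expand it and keep the degrees at most $p=\lfloor\gamma\log n\rfloor$. For small $\gamma$, there are at most $n^{\varepsilon/2}$ possible monomials, each bounded by $2^p\le n$. Then take $\delta$ so small that the error on $I$, at most $\sum_{k>p}y^k/k!\le(ey/p)^p$, is below $n^{-L-1}$.

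Let $F$ be the matrix whose columns are these monomials on $I$. Denote its rows by $f_j$, and put $G=\tau^2\mathrm{Id}+F^*F$ with $\tau=n^{-L-1}$. While some row has $f_jG^{-1}f_j^*>n^{\varepsilon-1}/2$, delete $j$ from $I$ and update $F$ and $G$. Each deletion multiplies $\det G$ by at most $1-n^{\varepsilon-1}/2$. Since $|\log\det G|\le Cn^{\varepsilon/2}\log n$ throughout, only $o(n)$ rows are deleted.

Let $U$ be spanned by the left singular vectors of the final $F$ with singular values at least $\tau$. Its projection is at most $2FG^{-1}F^*$, which gives (i). Every $Fc$ is within $\tau|c|$ of $U$, and our coefficient vectors have $|c|\le n^{\varepsilon/4}$. This gives (ii). ∎

We now work in $\mathbb C^I$, still normalizing by $1/n$. Put

$$K=\lceil n^{1-10\varepsilon}\rceil,\quad m=\lfloor n^{1-7\varepsilon}\rfloor,\quad m_0=mn^{-\varepsilon},\quad b_n=n^{1/2-\kappa+10\kappa\varepsilon},\quad s_0=10b_n/\sqrt{m_0}.$$

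Then $n^{-\kappa}\le s_0=o(n^{-\kappa_0})$. Let $\mathcal W$ be the compact set of vectors within $b_n$ of a sum of $K+1$ terms $ze_v$ with $|z|\le n$ and $|v|\le n^{\log n}$. It has a $2b_n$-net of cardinality at most $\exp(CK\log^2n)$.

Almost surely,

$$X|_I\in\mathcal W\quad\text{for all large }n.\tag{8}$$

In the first case of (7), $\mathbb E(\|X\|^2\mid\rho)$ is bounded while $b_n$ grows as a power of $n$. In the second, we keep $a$ and the first $K$ terms of $Z$, whose frequencies are eventually admissible by the moment assumption. The remainder has conditional mean square $O(K^{1-2\kappa})=O(b_n^2n^{-10\varepsilon})$.

Let $\mathbb G$ be a regular grid of $[-R,R]$ with mesh at most $n^{-L-\beta}$. Let $P_g$ be the projection on $e_gU$, with products taken coordinatewise. Apply (4) to each vector of an orthonormal basis of $U$ and use Lemma 3(i). For $g$ uniform on $\mathbb G$, this gives

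$$\mathbb E\|P_gy\|^2\le Cn^{\varepsilon-1}\|y\|^2.\tag{9}$$

Passing from the integral to the grid costs only $O(n^{-L})\|y\|^2$.

For $s\ge s_0$, let $\mathcal H(g)$ be the set of $h$ with $s\le\|h\|\le2s$ and $\operatorname{dist}(h,e_gU)\le n^{-\kappa-2}$. For such $h$,

$$|\langle h,y\rangle|\le2s\|P_gy\|+sn^{-2}\|y\|.\tag{10}$$

The following lemma is the key step. It orders $\mathcal W$ so that a perturbation at a typical frequency can only move downwards.

**Lemma 4.** For large $n$ and every $s\ge s_0$, there is an upper semicontinuous function $\Phi$ on $\mathcal W$ with the following property. For every $W\in\mathcal W$, all but a fraction $Cn^{-\varepsilon}$ of the $g\in\mathbb G$ are *regular* for $W$, meaning that

$$\Phi(W+h)<\Phi(W)\quad\text{whenever }h\in\mathcal H(g)\text{ and }W+h\in\mathcal W.$$

*Proof.* Consider a game started at $W$. At step $i$ a fresh uniform $g_i\in\mathbb G$ is revealed. The player adds some $h_i\in\{0\}\cup\mathcal H(g_i)$ and must stay in $\mathcal W$. The score is the number of nonzero moves. The optimal expected scores satisfy $\Phi_0=0$ and

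$$\Phi_{j+1}(W)=\mathbb E_g\max_h\big[1_{h\ne0}+\Phi_j(W+h)\big].$$

By compactness and induction they are upper semicontinuous, and the maxima are attained. We claim that

$$\Phi_m(W)\le Cm_0.\tag{11}$$

Fix a strategy and put $y_i=h_1+\dots+h_i$. By (9) and (10),

$$\mathbb E|\langle h_i,y_{i-1}\rangle|\le Cs\big(n^{\varepsilon-1}\mathbb E\|y_{i-1}\|^2\big)^{1/2}.$$

Thus $\mathbb E\|y_i\|^2\le(1+Cn^{\varepsilon-1})\mathbb E\|y_{i-1}\|^2+5s^2$, so $\mathbb E\|y_i\|^2\le Cms^2$ for $i\le m$. Consequently $\mathbb E\sum_i|\langle h_i,y_{i-1}\rangle|\le Cms^2n^{-3\varepsilon}$. By the Markov and matrix Chernoff inequalities, with probability $1-O(n^{-2\varepsilon})$,

$$\sum_i|\langle h_i,y_{i-1}\rangle|\le m_0s^2/4,\qquad\sum_iP_{g_i}\le n^\varepsilon\,\mathrm{Id}.\tag{12}$$

Suppose that (12) holds and the score is $r\ge m_0$. Then $rs^2/2\le\|y_m\|^2\le9rs^2/2$. The net of $\mathcal W$, translated by $-W$, contains a point $z$ with $\|y_m-z\|\le2b_n\le s\sqrt r/5$. Therefore

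$$\|z\|^2\le6rs^2,\qquad\operatorname{Re}\langle y_m,z\rangle\ge rs^2/3.$$

By (10), $\sum_{h_i\ne0}\|P_{g_i}z\|\ge rs/8$. The indices with $\|P_{g_i}z\|\ge s/16$ contribute at least $rs/16$ to this sum. By Cauchy–Schwarz and (12), there are at least $crn^{-\varepsilon}\ge cmn^{-2\varepsilon}$ such indices.

For a fixed $z$ with $\|z\|^2\le6ms^2$, the events $\|P_{g_i}z\|\ge s/16$ are independent. By (9) each has probability $O(n^{-6\varepsilon})$. So that many occur with probability at most $\exp(-cn^{1-9\varepsilon})$. This survives the union bound over the net. The score therefore reaches $m_0$ with probability $O(n^{-2\varepsilon})$, which proves (11).

Now set $\Phi=m^{-1}\sum_{j<m}\Phi_j$ and

$$\Psi(g)=\frac1m\sum_{j<m}\Big(\max_h\big[1_{h\ne0}+\Phi_j(W+h)\big]-\Phi_j(W)\Big).$$

Taking $h=0$ shows that $\Psi\ge0$. If $g$ is not regular, taking the offending $h$ in every term shows that $\Psi(g)\ge1$. By telescoping, $\mathbb E\Psi=\Phi_m(W)/m\le Cn^{-\varepsilon}$. Markov's inequality ends the proof. ∎

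Let $H$ be the set of $x$ such that, for all large $n$, at least $3n/4$ of the numbers $e^{it_jx}$, $j\le n$, lie in one disc of radius $n^{-\kappa_0}$.

**Lemma 5.** The set $H$ is countable.

*Proof.* Let $x\ne x'$ satisfy the condition for all $n\ge n_0$, and suppose that $z=|x-x'|$ is small. Take the largest $n$ with $C_0n^\beta z\le1$. At least $n/2$ indices are good for both $x$ and $x'$. Two of them give a time difference $t\in[n/2-1,C_0n^\beta]$ with $|e^{itz}-1|\le4n^{-\kappa_0}$. But $cn^{1-\beta}\le tz\le1$ and $\kappa_0>\beta-1$. This is impossible for large $n$. So for each $n_0$ these points form a uniformly discrete set. ∎

## IV. CONSISTENT ESTIMATOR

Let $H_0$ be the group of $x$ such that $\sum_j|e^{it_jx}-c|^2<\infty$ for some $c$. Condition (N) says that $H_0=\{0\}$.

If $x\notin H_0$, then $S_n=\sum_{j\le n}|e^{it_jx}-D_n(x)|^2\to\infty$. The weights $w_j=\overline{(e^{it_jx}-D_n(x))}/S_n$, $j\le n$, satisfy

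$$\sum w_j=0,\qquad\sum w_je^{it_jx}=1,\qquad\sum|w_j|^2=1/S_n.\tag{13}$$

For each $x\in H\setminus H_0$, fix a sequence of such weight vectors with summable squared Euclidean norms.

A *configuration* is a triple $((A_k,V_k)_k,a,X)$.

**Lemma 6.** There is a Borel set of configurations, called *good*, that has probability one under every model with $\phi\in\mathcal F$ satisfying (7). Two good configurations with the same $X$ have $a=a'$ and, for every $k$,

$$x_k:=V_k'-V_k\in H\cap H_0,\qquad A_k=A_k'\lim_je^{it_jx_k}.$$

*Proof.* We require three properties.

(G1) The moduli decrease strictly to 0, $D_n(V_k)\to0$ for each $k$, and (5), (6) hold.

(G2) For every $k$, every integer $R>|V_k|$ and all large $n$, the vector $W=(X-A_ke_{V_k})|_I$ lies in $\mathcal W$. Moreover, the grid point nearest to $V_k$ is regular for $W$ at every scale $s=2^is_0\le n$, $i\ge0$.

(G3) For every $k$ and $x\in H\setminus H_0$, along the chosen weights, $\sum_jw_jX_je^{-it_jV_k}-A_k\sum_jw_j\to0$. The same holds with $w_je^{it_jx}$ in place of $w_j$.

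These conditions are Borel; for (G2) use upper semicontinuity. Property (G1) holds a.s. by Section II.

By (8), Lemma 4 and Borel–Cantelli, a.s. the grid point nearest to almost every $v\in[-R,R]$ is eventually regular for $X|_I$ at all the $O(\log n)$ scales. Mecke's formula gives (G2).

By (4), $\mathbb E(\int_J|\sum w_jX_je^{-it_jv}|^2dv\mid\rho)\le C(\rho,J)\sum|w_j|^2$. These sums therefore tend to 0 for almost every $v$. Mecke's formula and Lemma 5 give (G3).

Now take two good configurations with the same $X$.

*Step 1: matching the components.* By (G1), $\langle X,1\rangle\to a$, so $a=a'$. By (5) at $v=V_k$, we have $D_n(V_l-V_k)\to0$ for $l\ne k$. Hence $d_n(V_k)\to A_k$.

Pass to a subsequence along which all the limits $M_{kl}=\lim|D_n(V_k-V_l')|$ exist. By (5), the row and column sums of $M$ are at most 1. By (6),

$$\rho_l'\le\sum_k\rho_kM_{kl},\qquad\rho_k\le\sum_l\rho_l'M_{kl}.$$

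Thus $\rho_1=\rho_1'$, and strict decrease forces $M_{11}=1$. The rest of the first row and column then vanishes. By induction $M$ is the identity. Since this holds along every such subsequence, $|D_n(x_k)|\to1$.

*Step 2: $x_k\in H$.* Take $R>|V_k|,|V_k'|$, and put $h=(A_ke_{V_k}-A_k'e_{V_k'})|_I$. The vectors in (G2) satisfy $W'=W+h$. Let $g,g'$ be the grid points nearest to $V_k,V_k'$. By Step 1 and Lemma 3, $h$ is within $O(n^{-L})$ of both $e_gU$ and $e_{g'}U$.

If $n$ is large and $\|h\|\ge s_0$, then at some scale $h\in\mathcal H(g)$ and $-h\in\mathcal H(g')$. Regularity gives

$$\Phi(W')<\Phi(W)<\Phi(W'),$$

which is absurd. So $\|h\|<s_0=o(n^{-\kappa_0})$. Since $|I|\ge0.8n$, Markov's inequality gives $x_k\in H$, with discs centered at $A_k/A_k'$.

*Step 3: $x_k\in H_0$.* Otherwise use the weights attached to $x_k$ in the identity

$$\sum_jw_jX_je^{-it_jV_k}=\sum_j(w_je^{it_jx_k})X_je^{-it_jV_k'}.$$

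By (13) and (G3), the left side tends to 0 and the right side to $A_k'\ne0$. Hence $x_k\in H_0$. The relation between the amplitudes follows from $\|h\|\to0$. ∎

**Theorem 1.** Assume (2) and (N). Consider either of the following models:

(a) the error is constant and $\beta<1+1/\alpha$;

(b) the errors are i.i.d. with finite variance and $\beta<3/2$.

There are estimators $\hat\alpha_N,\hat\phi_N$, depending only on the instants and on $X_1,\dots,X_N$, such that

$$\hat\alpha_N\to\alpha,\qquad\int|\hat\phi_N-\phi|\to0\qquad\text{a.s.}$$

for every $\phi\in\mathcal F$ and every $\alpha$ and error law allowed by the model. Moreover, all the $(A_k,V_k)$ are a.s. given by a Borel function of $X$.

*Proof.* For an integer $p$, let $\Theta_p$ be the set of parameters $\theta=(\alpha,\phi,\text{law of }\zeta_1)$ with

$$\tfrac1p\le\alpha\le2-\tfrac1p,\quad\int\phi\ge\tfrac1p,\quad\int\big(\phi^{1+1/p}+(1+|v|)^{1/p}\phi\big)\le p,\quad\mathbb E|\zeta_1|^2\le p.$$

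In case (a) require also a constant error and $1/\alpha\ge\kappa:=\beta-1+1/p$. In case (b) take $\kappa=1/2$. Every parameter lies in $\Theta_p$ for all large $p$. With weak convergence of measures, $\Theta_p$ is compact, and by (1) the law of $X$ is continuous in $\theta$.

Since $H_0=\{0\}$, Lemma 6 shows that a good configuration is determined by $X$. The inverse map is Borel by the Lusin–Souslin theorem [14]. The asymptotics of $\rho_k$ then give $\alpha$ and $\int\phi$, and the empirical law of the $V_k$ gives $\phi/\int\phi$.

We pass to finite samples by a minimax argument, as in [8, Theorem 3.2], whose proof is credited there to Tsirelson. Let $f(\theta)$ list $\alpha$ and the integrals of $\phi$ over the dyadic intervals of length $2^{-p}$ in $[-p,p]$. It is continuous on $\Theta_p$.

Consider the risks $\theta\mapsto\mathbb E_\theta|g(X)-f(\theta)|_1$, where $g$ is bounded, continuous and depends on finitely many coordinates. These risks are continuous. The continuous functions that majorize one of them form a convex set. If no risk were everywhere below $2^{-p}$, the Hahn–Banach theorem would give a probability measure on $\Theta_p$ under which every risk has mean at least $2^{-p}$. This is impossible: $f(\theta)$ is a.s. a bounded Borel function of $X$, and so is an $L^1$ limit of such $g$ under the mixture.

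Choose $g_p$ with risk below $2^{-p}$ on $\Theta_p$, using $N_p$ observations, with $N_p$ strictly increasing. For $N_p\le N<N_{p+1}$, let $\hat\alpha_N$ and the histogram $\hat\phi_N$ be given by $g_p$. The errors are a.s. summable in $p$, and the exact histograms converge to $\phi$ in $L^1$. ∎

**Theorem 2.** Assume (2). In each case below, the stated condition implies that a strongly $L^1$-consistent estimator exists on the stated class. If the condition fails, no estimator is consistent on that class, even in probability.

(i) Gaussian errors, $\beta<3/2$, $\phi\in\mathcal F$. The condition is (N).

(ii) Constant error, $\beta=1$, $\phi\in\mathcal F$ with $\int v^2\phi<\infty$. The condition is that no arithmetic progression contains all but finitely many instants.

(iii) Constant error, integer instants, $\beta<1+1/\alpha$, $\phi\in\mathcal F$ vanishing outside $[-\pi,\pi]$. The condition is that no residue class modulo an integer $q\ge2$ contains all but finitely many instants.

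*Proof.* *Sufficiency.* Case (i) is Theorem 1. In the other cases it suffices to show that $x_k=0$ in Lemma 6. The proof of Theorem 1 then applies, with the closed constraint $\int v^2\phi\le p$, or the support constraint, added to $\Theta_p$.

In (ii), if $0\ne x\in H_0$, the instants approach distinct points of a progression of step $2\pi/|x|$. Hence $2\pi/|x|\le C_0$, and $H_0$ is discrete. We may suppose that $H_0=x_0\mathbb Z$ with $x_0>0$.

Write $t_j=p_j+\delta_j$, where the $p_j$ lie in a progression $\Lambda$ of step $2\pi/x_0$ and $\delta_j\to0$. For the infinitely many $j$ with $\delta_j\ne0$, put

$$Y_j=(X_j-a-Z(p_j))/\delta_j.$$

Given the moduli and frequencies, $\mathbb E|Y_j|^2\le\sum\rho_k^2V_k^2<\infty$. The $p_j$ are eventually $1/2$-separated. So (4), rescaled, and Mecke's formula show that the average of $Y_je^{-ip_jV_k}$ over the first $n$ such $j$ tends a.s. to $iV_kA_k$. Add this, and convergence of the series on $\Lambda$, to the definition of good.

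By Lemma 6, the $k$-th terms of two good configurations with the same $X$ agree on $\Lambda$. The two configurations therefore have the same $Y$. Comparing the limits gives $V_k'=V_k$.

In (iii), we may require $|V_k|<\pi$, so that $|x_k|<2\pi$. If $x_k/2\pi$ is a nonzero rational, then $x_k\in H_0$ puts all late instants in one residue class, which is excluded. If it is irrational, let $q$ be a large continued-fraction denominator, and take the largest $n$ with $C_0n^\beta<q$. The points $e^{it_jx_k}$, $j\le n$, are $c/q$-separated. A disc of radius $n^{-\kappa_0}$ then holds $O(1+n^{\beta-\kappa_0})=o(n)$ of them, contradicting $x_k\in H$.

*Necessity.* It suffices to find two densities whose observation laws are not mutually singular.

In (i), take $0\ne x\in H_0$, with limit $c$. The process $Z'(t)=\bar ce^{itx}Z(t)$ has density $\phi(\cdot-x)$, and $\sum|Z'(t_j)-Z(t_j)|^2<\infty$ a.s. A square-summable shift of Gaussian white noise gives an equivalent law, so the two observation laws are equivalent.

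In (ii) and (iii), translate time so that $e^{itx}=1$ at all instants outside a finite set $F$, and at none in $F$. Here $x>0$, and $x=2\pi/q$ in (iii). Put $\phi_1=1_{[-\pi,0]}$ and $\phi_2=\phi_1(\cdot-x)$. A process with density $\phi_1+\phi_2$ can be written

$$\frac{1+e_x}2\sum_kA_ke_{V_k}+\frac{e_x-1}2\sum_k\sigma_kA_ke_{V_k},\tag{14}$$

where $\Pi$ has density $2\phi_1$ and the $\sigma_k$ are independent fair signs.

Given $\Pi$, its values at the instants outside $F$ are fixed. Its values on $F$ have a density, because their characteristic function is square integrable by (3) and the linear independence of exponentials. Add either $s^{1/\alpha}Z_1$ or $s^{1/\alpha}e_xZ_1$, where $Z_1$ is independent with density $\phi_1$. Translation is continuous in $L^1$, so the two observation laws approach each other in total variation as $s\to0$. Their spectral densities $\phi_1+\phi_2+s\phi_1$ and $\phi_1+\phi_2+s\phi_2$ differ. ∎

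By (ii), the instants $t_n=2n+e^{-e^n}$ remove all aliasing on that class when the error is constant. By (i), they fail on $\mathcal F$ under any Gaussian noise.

## V. SAMPLING BEYOND THE CRITICAL EXPONENT

We first show that the small components of a stable process hide a perturbation, as noise would.

**Lemma 7.** Fix $\alpha$, $\varepsilon\in(0,1)$, $c_0>0$ and $C_1\ge1$. Let $N$ be an integer, $N\le L\le N^{C_1}$, $1\le B\le N$, and $\nu=LB/N$. Let $F\subset[0,2L]$ be 1-separated, with $\operatorname{dist}(t,N\mathbb Z)\le B$ on $F$.

Let $\Pi$ have density $c_01_{[0,4\pi)}$, and let $S=\sum\sigma_kA_ke_{V_k}\in\mathbb C^F$ with independent fair signs. As $N\to\infty$, the total variation distance between $(\Pi,S)$ and $(\Pi,S+\Delta)$ tends to 0, uniformly in $L,B,F$ and in

$$|\Delta|\le r_1:=N^{-\varepsilon}\nu^{1/2-1/\alpha}.$$

*Proof.* Note that $|F|\le C\nu$. Put $\gamma=\varepsilon\alpha/4$. Split $\Pi$ into independent processes $\Pi_l$, $l\ge1$, with densities $2^{-l}c_01_{[0,4\pi)}$, and write $S=\sum S_l$. We condition on all the $\Pi_l$, which can only increase the distance. Each level will absorb a shift and pass a much smaller remainder to the next.

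*Cells.* Write $v=2\pi(m+\omega)/N$, with $m$ an integer and $0\le\omega<1$. At level $l$ put

$$g=\lceil LN^{\gamma l-1}\rceil,\qquad h=\lceil N^{1-\gamma l}/B\rceil.$$

A cell is the product of a block of $h$ consecutive values of $m$ and an $\omega$-interval of length $1/g$. Disjoint complete cells inside $[0,4\pi)$ cover $[0,3\pi)$. Each has measure $2\pi/K_l$, where

$$\nu N^{\gamma l}/2\le K_l:=Ng/h\le2\nu N^{2\gamma l}.$$

If $t\in F$ and $t\equiv b\pmod N$ with $|b|\le B$, then within a cell

$$e^{it(v'-v)}=\exp\big(2\pi i[t(\omega'-\omega)+b(m'-m)]/N\big),$$

and the exponent is $O(N^{-\gamma l})$.

Choose an independent uniform point $v_c$ in each cell $c$, and condition on these points too. Replace each $e^{itV_k}$ in that cell by its Taylor polynomial of degree $p$ about $v_c$. This gives $S_l=S_l'+R_l$, where the conditional mean of $|R_l|^2$ is at most $C\nu N^{-2\gamma lp}\sum\rho_k^2$.

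For $l\ge2$ set $r_l=N^{-C_3l}$, with $C_3$ so large that $K_l^{1/\alpha}r_l\le N^{-l}$. Then fix $p$ so large that

$$\mathbb P(|R_l|>r_{l+1})\le CN^{-l\alpha/2}\qquad(l\ge1).\tag{15}$$

*One cell.* Consider the polynomials in $(\omega,m)$ of degree at most $p$ in each variable. Let $f$ be the vector formed by an orthonormal basis of this space, for the uniform law on the cell. Then $|f|\le C(p)$ uniformly in $h$. This is trivial for bounded $h$ and follows from Riemann sums for large $h$. In particular, the cell average of $|f\cdot\xi|^\alpha$ is at least $c|\xi|^\alpha$.

Put $\mu=2\pi c_02^{-l}/K_l$ and

$$Y_c=\mu^{-1/\alpha}\sum_{\Pi_l,\ V_k\in c}\sigma_kA_kf(V_k).$$

By (3), its conditional characteristic function satisfies $\mathbb E|\chi(\xi)|^2\le e^{-c|\xi|^\alpha}$. So, independently and with probability at least $1/2$, each cell is *usable*, meaning that

$$\int(1+|\xi|^2)|\chi|\le C,\qquad\mu^{-2/\alpha}\sum_{\Pi_l,\ V_k\in c}\rho_k^2\le C.$$

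In a usable cell, $Y_c$ has sub-Gaussian tails and a density $q$ with bounded second derivatives. Taylor's formula and $q\ge0$ give $|\nabla q|^2\le Cq$, so $\sqrt q$ is Lipschitz. Splitting the integral at radius $y\ge2$, we get

$$\int\big(\sqrt{q(\cdot-z)}-\sqrt q\big)^2\le C|z|^2y^{C}+Ce^{-cy^2}.\tag{16}$$

*One level.* By (4) on $[0,3\pi)$, the matrix $\sum_{c\text{ usable}}e_{v_c}e_{v_c}^*$ has mean at least $cK_l\,\mathrm{Id}$. By the matrix Chernoff bound, it is at least $(cK_l/2)\,\mathrm{Id}$ except with probability $|F|e^{-cN^{\gamma l}}$. On that event any $\Delta$ can be written

$$\Delta=\sum_{c\text{ usable}}z_ce_{v_c},\qquad\sum|z_c|^2\le C|\Delta|^2/K_l.$$

Translating each $Y_c$ by $\mu^{-1/\alpha}z_cf(v_c)$ translates $S_l'$ by exactly $\Delta$. Squared Hellinger distances are subadditive over independent cells. By (16) with $y=l\log N$, translating $S_l'$ by any $\Delta$ with $|\Delta|\le r_l$ costs, in total variation, at most

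$$C(l\log N)^C2^{l/\alpha}K_l^{1/\alpha-1/2}r_l+N^{-l}\le N^{-cl}.\tag{17}$$

This holds for large $N$ and all $l$. For $l=1$ we used $K_1^{1/\alpha-1/2}r_1\le CN^{-\varepsilon/2}$.

*All levels.* Let $G$ be an independent standard Gaussian vector and $s>0$. Let $u_l$ be the largest cost of translating $sG+\sum_{i\ge l}S_i$ by a vector of norm at most $r_l$. To bound it, remove $R_l$, apply (17), and restore $R_l$. Since $R_l$ is independent of the later levels, (15) gives

$$u_l\le N^{-c'l}+2u_{l+1}.$$

Also $2^lu_l\le2^lr_l/s\to0$ as $l\to\infty$. Hence $u_1\le\sum_l2^{l-1}N^{-c'l}$, uniformly in $s$. Let $s\to0$ and use the lower semicontinuity of total variation. ∎

**Lemma 8.** Let $\rho_k\asymp k^{-1/\alpha}$, and let $m_\rho$ be the law of $\sum\rho_ke^{i\theta_k}$ with independent uniform phases. Fix any $B_k$ with $|B_k|=\rho_k$, and let the $y_k$ be independent and uniform modulo $Q\ge3$. Then the law of $\sum B_ke^{2\pi iy_k/Q}$ is within $C(\rho)Q^{-4}$ of $m_\rho$ in total variation.

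*Proof.* The moments of the $k$-th terms of the two series agree up to order $Q-1$. So for $|\xi|\le\sqrt Q$, the characteristic functions differ by at most $2\sum_k(\rho_k\sqrt Q)^Q/Q!$.

When $\rho_k|\xi|\le1$, the $k$-th factor of either characteristic function has modulus at most $1-\rho_k^2|\xi|^2/6$. Both functions are therefore bounded by $e^{-c(\rho)|\xi|^\alpha}$ for $|\xi|\ge1$.

By Fourier inversion, the uniform distance between the densities decays faster than any power of $Q$. Both laws give mass at most $Q^{-4}\sum\rho_k^2$ to $\{|z|>Q^2\}$. ∎

**Theorem 3.** Let $0<\alpha<2$ and $\delta>0$. Suppose that the error is constant and $\beta>1+1/\alpha$, or that the errors are Gaussian and $\beta>3/2$. There are instants satisfying (2) and (N) for which the laws of the whole sequence $X$ under

$$\phi=1_{[0,6\pi)}\qquad\text{and}\qquad\psi=1_{[6\pi,12\pi)}$$

are within $\delta$ in total variation.

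*Proof.* We may take $a=0$. Put $\kappa=1/\alpha$ in the first case and $\kappa=1/2$ in the second. Choose $\lambda,\varepsilon>0$ with

$$\lambda-3\varepsilon>1/\beta,\qquad\lambda(1+\kappa)<1-2\varepsilon.$$

*Step 1: construction.* For a large integer $N$, put $L_i=N^{1+i\varepsilon}$ and $B_i=NL_i^{\lambda-1}$ for $0\le i\le r$. Here $r$ is the last index with $B_r\ge N^\varepsilon$. It does not depend on $N$, and $B_r<N^{2\varepsilon}$. Fix distinct primes $p_0,\dots,p_r$, with product $p$.

Let $Q_j=Q_0+\lfloor\sqrt j\rfloor$, where the integer $Q_0\ge3$ is so large that

$$\mathbb E\min\Big(1,C(\rho)\sum_jQ_j^{-4}\Big)\le\delta/4.\tag{18}$$

Let $\ell_j-1$ be the exponent of 2 in $j$, and let $M_1=4$. At stage $j$, choose a sufficiently large multiple $N=N_j$ of $pM_j$, and set

$$M_{j+1}=Q_jN_j,\qquad\tau_j=N_j+\frac1{\ell_jQ_j},$$

$$T_{j,i}=\{t\in(0,L_i]:\ t\equiv pM_j/p_i\ (\mathrm{mod}\ pM_j),\ \operatorname{dist}(t,M_{j+1}\mathbb Z)\le B_i\}.$$

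Let $T^\circ$ be the union of all the $T_{j,i}$. The instants are the points of $T=T^\circ\cup\{\tau_j:j\ge1\}$.

We have $T_{j,i}\subset M_j\mathbb Z\setminus pM_j\mathbb Z$. Thus $T^\circ\subset4\mathbb Z$ contains no $N_j$, and $T$ is 1-separated.

*Step 2: growth.* Let $c_j$ denote positive constants independent of $N_j$. For $L_{i-1}\le y\le L_i$, the set $T_{j,i}$ has at least $c_jyB_i/N_j\ge c_jy^{\lambda-\varepsilon}$ points in $[0,y]$.

For $L_r\le y\le N_{j+1}$, the set $T_{j+1,0}$ has at least $\min(y,N_{j+1}^\lambda)/(pQ_jN_j)-1$ points in $[0,y]$. In this range $y/N_j\ge y^\lambda/B_r\ge y^{\lambda-2\varepsilon}$.

If the $N_j$ grow fast enough, it follows that $|T\cap[0,y]|\ge y^{\lambda-3\varepsilon}$ for all $y\ge N_1$. This gives (2).

*Step 3: condition (N).* Let $x\in H_0$, with limit $c$. Let $\delta_j$ be the sum of $|e^{itx}-c|$ over the three instants

$$\tau_j,\qquad pM_{j+1}/p_0,\qquad pM_{j+1}/p_0+pM_{j+1}.$$

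Then $\sum\delta_j^2<\infty$ and $|e^{ipM_{j+1}x}-1|\le\delta_j$, so $c^{p_0}=1$. Since $pQ_j\tau_j=pM_{j+1}+p/\ell_j$, we obtain

$$|e^{ipx/\ell_j}-1|\le(pQ_j+1)\delta_j.$$

For every $\ell$, the series $\sum_{\ell_j=\ell}Q_j^{-2}$ diverges. Hence $e^{ipx/\ell}=1$ for all $\ell$, and $x=0$.

*Step 4: randomizing the value at $\tau_j$.* Work under $\phi$, fix $j$, and write $N=N_j$, $M=M_{j+1}$, $Q=Q_j$. Give each point of $\Pi$ an independent mark $y_k$, uniform modulo $Q$. Translate $V_k$ by $2\pi y_k/M$, cyclically within its interval $[2\pi m/N,2\pi(m+1)/N)$. The resulting process $\tilde Z$ has the same law as $Z$, jointly with $\rho$.

On $T^\circ\cup\{\tau_1,\dots,\tau_j\}$, let $Z^\sharp$ equal $Z$, except that

$$Z^\sharp(\tau_j)=\sum_kA_ke^{i\tau_jV_k}e^{2\pi iy_k/Q}.$$

The difference $\Delta=\tilde Z-Z^\sharp$ involves only the points with $y_k\ne0$. Each frequency has moved by a multiple of $2\pi/M$ of modulus less than $2\pi/N$. Hence

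$$\mathbb E(|\Delta(t)|^2\mid\rho)\le(2\pi b(t)/N)^2\sum\rho_k^2,$$

where $b(t)=\operatorname{dist}(t,M\mathbb Z)$ for $t\ne\tau_j$, and $b(\tau_j)=\tau_j-N\le1$. In particular, $\Delta$ vanishes at the integer instants of all later stages.

Let $F_i$ consist of $T_{j,i}$, all instants of earlier stages, and $\tau_j$. With $\nu_i=L_iB_i/N=L_i^\lambda$, as $N\to\infty$,

$$\big|\Delta|_{F_i}\big|=O_{\mathbb P}(L_i^{3\lambda/2-1})=o_{\mathbb P}(N^{-\varepsilon}\nu_i^{1/2-\kappa}).\tag{19}$$

We claim that the total variation distance between $(\rho,\tilde Z+\zeta)$ and $(\rho,Z^\sharp+\zeta)$ tends to 0, uniformly in the later choices. For Gaussian errors this follows from (19), since $|\Delta|\to0$ in probability.

For a constant error we use the points with $y_k=0$. They have density $\phi/Q$ and are independent of $\Delta$. Put $x_i=2\pi/(p_iM_j)$ and $c_0=1/((r+1)Q)$. Extract from these points independent processes with densities

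$$\tfrac{c_0}2\big(1_{[0,4\pi)}+1_{[x_i,4\pi+x_i)}\big),\qquad0\le i\le r.$$

Each has the form (14), with $x=x_i$ and a signed sum as in Lemma 7. By construction, $e^{itx_i}-1$ vanishes on $T^\circ\setminus F_i$. On $F_i$ its modulus is bounded below independently of $N$.

Split $\Delta$ into disjointly supported parts, the $i$-th lying in $F_i$. By (19) and Lemma 7, the $i$-th signed sum absorbs the $i$-th part at a cost tending to 0. This proves the claim. Choose $N_j$ so that the distance is at most $2^{-j}\delta/4$.

*Step 5: comparison of the two laws.* Let $\mathcal L_j$ be the law of the observations when the values $Z(\tau_l)$, $l>j$, are replaced by variables that are i.i.d. with law $m_\rho$ given $\Pi$.

By Lemma 8, the law of $Z^\sharp(\tau_j)$ given $\Pi$ is within $C(\rho)Q_j^{-4}$ of $m_\rho$. Together with Step 4, this compares $\mathcal L_j$ with $\mathcal L_{j-1}$. Sum these comparisons conditionally on $\rho$ and use (18). Every $\mathcal L_j$ is then within $\delta/2$ of $\mathcal L_0$. So is their weak limit, the law of $X$.

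Multiplying the observation at each $t$ by $e^{6\pi it}$ turns the law under $\phi$ into the law under $\psi$. This map preserves $\mathcal L_0$, because $T^\circ\subset\mathbb Z$ and both $m_\rho$ and the errors are rotation invariant. The two laws are therefore within $\delta$. ∎

## VI. CONCLUSION

For separated instants and densities in $\mathcal F$, the band limit and the grid of [1] can be replaced by condition (N) and a growth bound. The critical exponent of that bound is $1+1/\alpha$ with a constant error and $3/2$ with Gaussian errors. Below it, the observations determine every sinusoidal component of the path. Above it, some sequences satisfying (N) cannot even separate two disjoint spectra.

The exponent concerns the worst sequence, and particular sparser sequences may still work. Two questions remain open. The first is the behavior at the critical exponent itself. The second is an explicit estimator with a rate of convergence, since ours comes from an existence argument.
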